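\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\true}{\mathsf{T}}
\newcommand{\false}{\mathsf{F}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\ret}{\trianglelefteq}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\EA}{\mathrm{I}\Delta_0+\mathrm{exp}}
\newcommand{\PHP}{\mathrm{PHP}}

\title{On Reductions between Equalities in Higher-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
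Church's type theory is considered under Henkin semantics, with one type of
individuals, and with the propositional connectives and equality of individuals
given. Without descriptions or choice, it is shown to be undecidable whether
equality at one type is definable from equality at another. With a choice function
on individuals the question is decidable, and the equalities are well-ordered by
strength with order type $\varepsilon_0$. In the latter setting, for each ordinal
$1\le\xi<\varepsilon_0$, there is a pigeonhole principle that is stated with
equalities of level at most $\xi$, and the least level of equality that guarantees
it is $\omega^\xi$. The results are applied to the transfer of Brown's Hintikka
sets between signatures.
\end{abstract}

\section{Introduction and Preliminaries}

Church's type theory~\cite{church}, or classical higher-order logic (HOL), can be
based on equality alone~\cite{henkin,andrewsbook,steen}. This one primitive is,
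however, an infinite family of constants $=^\tau$, one for each type $\tau$, and a
model containing some of them need not contain the others~\cite{andrewsext,brown}.
The distinction matters for proof search. For instance, the primitive substitution
rule of the calculus behind Leo-III~\cite{leo} guesses equalities and quantifiers
at all types, and one would like to know which of these guesses are redundant.

Brown~\cite{brown} developed Hintikka sets and models for arbitrary signatures of
logical constants. He proved conservation and independence results for particular
signatures, including the independence of forms of Cantor's theorem. Steen and
Benzm\"uller~\cite{sb} reduced Steen's equality-based Hintikka sets to Brown's and
so obtained Henkin models for them. They noted that such a transfer depends on
which logical operations a signature forces into its models. Their signature has
equality at every type. We study the general question: \emph{when does equality at
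some types provide equality at another?} The propositional connectives and equality
of individuals are always assumed. There are three results.
\begin{enumerate}[(1)]
\item Without descriptions or choice, which is the semantics of~\cite{sb}, there is
no effective answer. It is $\Sigma_1$-complete whether $=^\sigma$ is definable from
$=^\tau$, and also whether every model containing $=^\tau$ contains $=^\sigma$
(Theorem~\ref{thm:undec}).
\item With a choice function on individuals there is a complete answer. Each
equality has a computable level below $\varepsilon_0$, all levels occur, and both
questions amount to comparing levels (Theorem~\ref{thm:class}).
\item In the setting of (2), a sentence can require much stronger equalities than
it mentions. For $1\le\xi<\varepsilon_0$, a pigeonhole principle of level $\xi$
requires exactly level $\omega^\xi$ (Theorem~\ref{thm:php}).
\end{enumerate}

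Apart from Brown's work, the closest result known to us is due to
Longley~\cite{longley}. He showed that the PCF types over the natural numbers are
well-ordered by definable retraction, with order type $\varepsilon_0$. Our ranks
and retractions in \S\ref{sec:choice} adapt his to the presence of a two-element
type. The same ordinal occurs in Levitz's ordering of growth rates~\cite{levitz}.
A definition of one equality from another need not be given by a retraction, and an
equality might exist in a model without being defined at all. Our lower bounds
therefore come from a model construction, which turns a superpolynomial gap between
the sizes of types in finite models into a model that lacks a quantifier.

\paragraph{Paper structure.}
Notation is fixed below. The model construction is given in \S\ref{sec:models}.
Results (1), (2) and (3) are proved in \S\ref{sec:undec}, \S\ref{sec:choice} and
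\S\ref{sec:php}, respectively. Their consequences for Hintikka sets are drawn in
\S\ref{sec:use}.

\paragraph{Equality conventions.}
We write $=^\tau$ both for the constant of type $o\tau\tau$ and for the identity
relation that it denotes. Likewise, $\Pi^\alpha$ is the universal quantifier over
$\alpha$, of type $o(o\alpha)$. A plain $=$ is identity in the metalanguage, and
$:=$ introduces definitions.

\paragraph{Syntax of HOL.}
Types are generated from $o$ and $\iota$, where $\nu\tau$ is the type of functions
from $\tau$ to $\nu$. Its \emph{subtypes} are $\nu\tau$ itself and the subtypes of
$\nu$ and $\tau$. A \emph{product} $A,B,\dots$ is a finite, possibly empty, list of
types. We write $A\times B$ for concatenation and $A^k$, where $k\in\Nat$, for $k$
copies of $A$. Every type has the form $b^A$, with result type $b\in\{o,\iota\}$
and \emph{argument types} listed in $A$. The notation $B^A$ is understood
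componentwise, by currying. We put $\Pow\alpha:=o\alpha$.

For a set $\Theta$ of types let
$\Sigma_\Theta:=\{\neg,\lor,=^\iota\}\cup\{=^\tau\mid\tau\in\Theta\}$.\footnote{In
a language with equality only, $\neg$ and $\lor$ are obtained from the equalities at
$o$, $oo$, $ooo$ and $o(ooo)$; see~\cite{sb}.} A \emph{$\Theta$-term} is a simply
typed $\lambda$-term all of whose constants are in $\Sigma_\Theta$.

\paragraph{Semantics of HOL.}
A \emph{model} is a family of nonempty sets $D_\tau$, where $D_o=\{\true,\false\}$
and $D_{\nu\tau}$ is a set of functions from $D_\tau$ to $D_\nu$. It must contain
$\neg$, $\lor$ and $=^\iota$, and every pure $\lambda$-term must have a value under
every assignment. For a product $A$, the set $D_A$ is the corresponding Cartesian
product. A map or relation on such sets \emph{belongs} to the model if its curried
form does.

A \emph{$\Theta$-model} contains $=^\tau$ for all $\tau\in\Theta$. A \emph{Henkin
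model} contains all equalities, and a \emph{standard} model contains all functions.
A model is \emph{finite} if $D_\iota$ is finite. Borrowing a term
from~\cite{escardo}, we call $\alpha$ \emph{exhaustible} in a model that contains
$\Pi^\alpha$.

Up to isomorphism, the $\Theta$-models are the models of a many-sorted first-order
theory, whose axioms describe extensionality, the truth values, the combinators and
the logical constants. Values of closed terms are first-order definable. We may
therefore use compactness, elementary substructures and ultraproducts.

\begin{definition}
$\Theta$ \emph{defines} $\sigma$ iff some closed $\Theta$-term denotes $=^\sigma$ in
every Henkin model. $\Theta$ \emph{entails} $\sigma$ iff every $\Theta$-model
contains $=^\sigma$.
\end{definition}

\begin{lemma}[Basic properties]\label{lem:basic}\mbox{}
\begin{enumerate}[(a)]
\item Uniformly in all models, equality at $b^A$ is expressed by the quantifiers
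over the types in $A$. Each of these quantifiers is expressed by equality at $o^A$.
\item A finite model is a Henkin model, and every predicate on any $D_A$ belongs to it.
\end{enumerate}
\end{lemma}
\begin{proof}\mbox{}
\begin{enumerate}[(a)]
\item The first claim is extensionality, since $=^\iota$ is given and $=^o$ is
equivalence. For the second, compare $\lambda\overline X.\,P\,X_i$ with
$\lambda\overline X.\,P\,X_i\lor\neg P\,X_i$.
\item All domains are finite, so quantifiers are finite conjunctions. By (a) all
equalities are present, and every predicate is a Boolean combination of equations.\qedhere
\end{enumerate}
\end{proof}

\section{Models with prescribed quantifiers}\label{sec:models}

In this section, $\Gamma$ is a set of types that contains $o$ and $\iota$ and is
closed under subtypes. A type is \emph{shallow} if all its argument types are in
$\Gamma$. In particular, the members of $\Gamma$ are shallow.

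\begin{definition}[$\Gamma$-system]
A \emph{$\Gamma$-system} has a nonempty set $C_\gamma$ for each $\gamma\in\Gamma$,
where $C_o=\{\true,\false\}$ and $C_{\nu\tau}$ is a set of functions from $C_\tau$ to
$C_\nu$. The finite products $I,J,\dots$ of these sets are its \emph{index sets}. It
also has a class of \emph{admissible} maps $I\to C_\gamma$, subject to the following
conditions.
\begin{enumerate}[label=(S\arabic*)]
\item The class is closed under composition. It contains the projections, the
constant maps, the application maps, $\neg$, $\lor$ and the identity test on $C_\iota$.
\item If $\nu\tau\in\Gamma$ and $u:I\times C_\tau\to C_\nu$ is admissible, then
$i\mapsto u(i,\cdot)$ is an admissible map into $C_{\nu\tau}$.
\item If $u:I\times C_\gamma\to C_o$ is admissible, then so is
$i\mapsto\bigwedge_{x\in C_\gamma}u(i,x)$.
\end{enumerate}
\end{definition}

We extend a $\Gamma$-system to all types by defining sets $N_\tau$ together with
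certain maps $I\to N_\tau$, called \emph{plots}.\footnote{This way of forming function
spaces is familiar from logical relations of varying arity~\cite{jt}, from
diffeological spaces and from quasi-Borel spaces~\cite{qbs}.} At a base type $b$, let
$N_b:=C_b$, and let the plots be the admissible maps. At function types:
\begin{itemize}
\item $N_{\nu\tau}$ consists of the $F:N_\tau\to N_\nu$ such that $F\circ\varphi$ is a
plot for every plot $\varphi$;
\item $\psi:I\to N_{\nu\tau}$ is a plot iff $(i,j)\mapsto\psi(i)(\varphi(j))$ is a plot
for every plot $\varphi:J\to N_\tau$.
\end{itemize}

\begin{lemma}[Extension]\label{lem:ext}\mbox{}
\begin{enumerate}[(a)]
\item If $b^A$ is shallow, then $N_{b^A}$ consists of the curried admissible maps
$C_A\to C_b$, and a map $I\to N_{b^A}$ is a plot iff its uncurried form is
admissible. If $\gamma\in\Gamma$, then $N_\gamma=C_\gamma$, and the plots into
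$N_\gamma$ are the admissible maps.
\item The sets $N_\tau$ form a model $\N$. In it, every $\gamma\in\Gamma$ is
exhaustible and equality is present at every shallow type.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on types, plots are closed under precomposition with tuples of
admissible maps, and constant maps are plots.
\begin{enumerate}[(a)]
\item We use induction on the shallow type. If it is $\nu\tau$, then $\tau\in\Gamma$
and $\nu$ is shallow. Thus $N_\tau=C_\tau$, the identity on $C_\tau$ is a plot, and
all plots into $N_\tau$ are admissible. It follows that $F\in N_{\nu\tau}$ iff $F$ is
itself a plot, and that $\psi$ is a plot iff $(i,x)\mapsto\psi(i)(x)$ is one. The
hypothesis for $\nu$ gives the first claim. If $\nu\tau\in\Gamma$, the second claim
follows by (S2) and the admissibility of application.

\item We show by induction on a pure term $t$ that its value is always defined, and
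that substituting plots on a common index set $I$ for its free variables gives a plot.
This is clear for variables. For an application, use the definition of plots and
precompose with the diagonal of $I$. Consider $\lambda X.\,u$. The hypothesis for
$u$, with constant plots for the variables other than $X$, shows that the required
function is in $\N$. The hypothesis on the index sets $I\times J$ gives the plot
condition.

By (a), $\N$ contains $\neg$, $\lor$ and $=^\iota$. By (a) and (S3), $\Pi^\gamma$
sends plots to plots when $\gamma\in\Gamma$. Now apply Lemma~\ref{lem:basic}(a).\qedhere
\end{enumerate}
\end{proof}

A \emph{model with choice} is a model with a distinguished
$\ch\in D_{\iota(o\iota)}$ such that $P(\ch\,P)=\true$ for all nonempty
$P\in D_{o\iota}$. No choice function is assumed at any other type.

\begin{lemma}[Size gap]\label{lem:gap}
Let $\M^1,\M^2,\dots$ be finite models, with domains $D^n_\tau$. Let $\alpha$ and all
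members of $\Theta$ be shallow. Suppose that, for every $\gamma\in\Gamma$ and
$k\in\Nat$,
\[ |D^n_\gamma|^k<|D^n_\alpha|\qquad\text{for all sufficiently large $n$.} \]
\begin{enumerate}[(a)]
\item Some $\Theta$-model with infinitely many individuals contains a relation between
individuals and objects of type $\alpha$, but not the domain of that relation. In
particular, $\alpha$ is not exhaustible in it.
\item No closed $\Theta$-term denotes $\Pi^\alpha$ in $\M^n$ for all sufficiently
large $n$.
\end{enumerate}
If the $\M^n$ are models with choice, then so is the model in (a), and (b) extends to
terms containing $\ch$.
\end{lemma}
\begin{proof}
Let $\U$ be a countable elementary substructure of a nonprincipal ultraproduct of the
$\M^n$. We regard it as a Henkin model with domains $U_\tau$. Since $|D^n_\alpha|$
tends to infinity, so does $|D^n_\iota|$, and $U_\iota$ is infinite. The sets
$U_\gamma$, for $\gamma\in\Gamma$, form a $\Gamma$-system whose admissible maps are
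those belonging to $\U$. Its extension $\N$ is a $\Theta$-model. By
Lemma~\ref{lem:ext}(a), for shallow $\tau$ we have $N_\tau=U_\tau$, and the plots into
$N_\tau$ are the maps belonging to $\U$. This applies to $\alpha$ and to $o\iota$.
Consequently, a choice function of $\U$ preserves plots and is a choice function of $\N$.
\begin{enumerate}[(a)]
\item Enumerate the plots into $N_\alpha$ as $\varphi_0,\varphi_1,\dots$. The ranges of
finitely many of them never cover $N_\alpha$. Indeed, for large $n$ the corresponding
index sets of $\M^n$ have fewer than $|D^n_\alpha|$ elements in total, and the absence
of a covering by maps from these sets is a first-order statement. Choose
$y_k\in N_\alpha$ outside the ranges of $\varphi_0,\dots,\varphi_k$.

As $U_{o\iota}$ is countable, there are distinct individuals $a_0,a_1,\dots$ such that
$\{a_k\mid k\in\Nat\}$ does not belong to $\U$. Let $R:=\{(a_k,y_k)\mid k\in\Nat\}$. For
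every plot $\psi$ into $N_\iota$,
\[ R(\psi(i),\varphi_m(j))\iff\bigvee_{k<m}\big(\psi(i)=a_k\land\varphi_m(j)=y_k\big). \]
The right-hand side defines a map belonging to $\U$. Hence $R$ belongs to $\N$. Its
domain does not, because $N_{o\iota}=U_{o\iota}$.

\item Such a term $t$ would denote $\Pi^\alpha$ in $\U$. Consider the logical relation
between $\N$ and $\U$ that is the identity at base types. By induction it is the
identity at all shallow types. It therefore relates the two values of each constant of
$t$, and hence the two values of $t$. For an individual $a$, the predicate
$P_a:=\lambda Y.\,\neg R(a,Y)$ fails at no more than one point. So $P_a$ belongs to
both models and is related to itself. Thus, in $\N$, $t\,P_a$ is false iff $a$ is in the
domain of $R$. This defines that domain in $\N$, contrary to (a).\qedhere
\end{enumerate}
\end{proof}

\section{Reduction of Diophantine equations to definability of equality}\label{sec:undec}

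Henkin models need not have descriptions~\cite{andrewsdesc}, and so the number of
individuals does not determine the sizes of the other domains. We use these sizes as
the unknowns of a Diophantine equation. Let $X_i$ be the type of functions from $i$
truth values to an individual, so that $X_0=\iota$.

\begin{lemma}[Partition models]\label{lem:part}
Let $c_1,\dots,c_s\in\Nat$, not all zero. There is a finite model in which
$|D_{X_i}|=\sum_{j=1}^s c_j\,j^{2^i}$ for all $i$.
\end{lemma}
\begin{proof}
Let $D_\iota$ carry an equivalence relation $\approx$ with $c_j$ classes of size $j$,
and let $\approx$ be total on $D_o$. Let $D_{\nu\tau}$ consist of all functions
preserving $\approx$, with $F\approx G$ iff $F(x)\approx G(x)$ for all $x$. Application
and currying preserve $\approx$, so all pure terms have values. At types with result
$o$ the relation is total, so all predicates are present. By induction on $i$, the
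elements of $D_{X_i}$ are the maps $\{\true,\false\}^i\to D_\iota$ whose range lies in
one class, and two of them are equivalent iff they use the same class.
\end{proof}

For $i\in\{0,1\}$, let $K_i$ be the set of $e$ such that the $e$-th Turing machine
returns $i$ on input $e$. These sets are effectively inseparable. We use the theorem of
Gaifman and Dimitracopoulos~\cite{gd} (see also~\cite[\S1]{jerabek}): every $\Sigma_1$
formula of arithmetic is equivalent, provably in $\EA$, to an existentially quantified
polynomial equation.

\begin{lemma}[Polynomials]\label{lem:poly}
There are polynomials $f,g\in\Nat[e,w_1,\dots,w_l]$ and
$p,q\in\Nat[e,y_0,\dots,y_{s-1}]$ with the following properties.
\begin{enumerate}[(a)]
\item If $e\in K_0$, then $f(e,\overline w)=g(e,\overline w)$ has a solution in $\Nat$.
\item In every model of $\EA$, and for all $e,\overline w,\overline y$ in it,
$f(e,\overline w)=g(e,\overline w)$ implies $p(e,\overline y)\le q(e,\overline y)$.
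\item If $e\in K_1$, then there are finite models with arbitrarily many individuals in
which the numbers $y_i:=|D_{X_i}|$ satisfy $p(e,\overline y)-q(e,\overline y)=y_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Rosser's comparison of witnesses, $K_0$ and $K_1$ have $\Sigma_1$ definitions that
$\EA$ proves to be disjoint. The cited theorem turns them into equations
$f(e,\overline w)=g(e,\overline w)$ and $d(e,x_1,\dots,x_r)=0$, where $d$ has integer
coefficients. This gives (a). After replacing each unknown of $d$ by a sum of four
squares, we may assume the following. If $e\in K_1$, then $d(e,\cdot)$ has a zero in
$\Nat^r$. If $f(e,\overline w)=g(e,\overline w)$ in a model of $\EA$, then $d(e,\cdot)$
has no zero in the ring of differences of that model.

Put $s:=2r+1$ and $V:=(j^{2^i})_{0\le i<s,\,1\le j\le s}$. This matrix is nonsingular,
since a nonzero real polynomial with at most $s$ monomials has fewer than $s$ positive
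roots. Let $\Delta:=|\det V|$. The coordinates of $\Delta V^{-1}\overline y$ are linear
forms in $\overline y$ with integer coefficients. Omit the first and call the others
$u_1,\dots,u_r,v_1,\dots,v_r$. With $k:=\Delta+1$, define the integer polynomial
\[ H(e,\overline y):=\big(\Delta^{\deg d}\,d(e,u_1/\Delta,\dots,u_r/\Delta)\big)^2
   +\sum_{j=1}^r\big(u_j^k-\Delta^{k-1}v_j\big)^2 . \]
Choose $p,q$ with nonnegative coefficients such that $p-q=y_0(1-H)$.

For (b), first note that $\Delta^{k-1}\mid t^k$ implies $\Delta\mid t$ for integers $t$.
Indeed, let a prime have exponent $a$ in $\Delta$ and $a'$ in $t\ne0$. Then $a<k$, so
$ka'\ge(k-1)a>k(a-1)$, and $a'\ge a$. By reduction modulo $\Delta^{k-1}$, the implication
also holds in the ring of differences of any model of $\EA$. In that ring, $H=0$ thus
implies that the $u_j/\Delta$ exist and form a zero of $d(e,\cdot)$. Hence $f=g$ implies
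$H\ge1$, and so $p\le q$.

For (c), take a zero $\overline x\in\Nat^r$ of $d(e,\cdot)$ and any $n\ge1$. Apply
Lemma~\ref{lem:part} to $\overline c:=(n,x_1,\dots,x_r,x_1^k,\dots,x_r^k)$. Then
$\overline y=V\overline c$, so $u_j=\Delta x_j$ and $v_j=\Delta x_j^k$. This gives $H=0$
and $y_0\ge n$.
\end{proof}

Next, part (b) is transferred to HOL. Within a model, a \emph{set} is a predicate on some
$D_A$ that belongs to the model. Injections and bijections are given by their graphs,
which must belong to the model; so neither descriptions nor choice are involved. A
relation between two finite disjoint sums of sets is a matrix of relations between the
summands. We write $S\preceq S'$ if the model has an injection from $S$ into $S'$, and we
let a product stand for its domain. A set $S\subseteq D_A$ is \emph{inductive} if it lies
in every set of subsets of $D_A$ that contains $\emptyset$ and is closed under adding one
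element. Put $Z:=\Pow^4\iota$.

The next lemma collects classical facts about type theory without infinity.

\begin{lemma}[Cardinals in Henkin models]\label{lem:card}
In every Henkin model the following hold.
\begin{enumerate}[(a)]
\item The cardinals of inductive sets, taken over all products, form a model of $\EA$.
\item If $D_\iota$ is not inductive, then $Z\times Z\preceq Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the elementary theory of inductive sets, which needs neither infinity nor
choice~\cite{pm}. They are closed under bijections, subsets, sums, products and power
sets. Any two are comparable by $\preceq$, and none is equinumerous with a proper subset
of itself.
\begin{enumerate}[(a)]
\item By these facts, the cardinals form the nonnegative part of a discretely ordered
ring. Power sets give a monotone operation $2^x$ with $2^0=1$ and $2^{x+1}=2\cdot2^x$. It
suffices to verify induction for a bounded formula $\theta(x)$, with parameters, in this
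language. Assume the base case and the induction step, and let $S$ be inductive.

Some inductive set $S^*$ bounds all values of variables and terms that are met in
evaluating $\theta(x)$ for $x\le|S|$. All these values are cardinals of subsets of $S^*$.
On such subsets, the order and the graphs of the arithmetic operations are definable in
HOL. Hence $\{S'\subseteq S\mid\theta(|S'|)\}$ is a set of the model. It contains
$\emptyset$ and is closed under adding an element of $S$. Therefore it contains $S$.

\item The equinumerosity classes of inductive sets of individuals are objects of type
$\Pow^2\iota$. Every such set can be enlarged, so successor is an injection on these
classes that omits zero. Hence $\Pow^2\iota+1\preceq\Pow^2\iota$. Taking power sets gives
$\Pow^3\iota+\Pow^3\iota\preceq\Pow^3\iota$, and taking them again gives
$Z\times Z\preceq Z$.\qedhere
\end{enumerate}
\end{proof}

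A polynomial with coefficients in $\Nat$ is applied to sets by reading it as a disjoint
sum of Cartesian products. Write $\overline X$ for $X_0,\dots,X_{s-1}$. In the next lemma
it is essential that $\Theta_0$ does not depend on $e$.

\begin{lemma}[Uniform injections]\label{lem:inj}
There is a finite set $\Theta_0$ of types such that, for all $e\in K_0$, every
$\Theta_0$-model satisfies
\[ p(e,\overline X)+Z\;\preceq\;q(e,\overline X)+Z. \]
\end{lemma}
\begin{proof}
The following statement $\Phi$ is a single first-order sentence about models.
\begin{quote}
For all inductive sets $E,W_1,\dots,W_l$ of individuals, if $f(E,\overline W)$ and
$g(E,\overline W)$ are equinumerous, then $p(E,\overline X)+Z\preceq q(E,\overline X)+Z$.
\end{quote}
We claim that $\Phi$ holds in every Henkin model. Listing the values of a function
injects $X_i$ into a product of $2^i$ copies of $\iota$. If $D_\iota$ is inductive, then
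so are the $X_i$, and $\Phi$ follows from Lemmas~\ref{lem:card}(a) and~\ref{lem:poly}(b).
Otherwise $2\preceq\iota\preceq Z$, and Lemma~\ref{lem:card}(b) gives
$Z+Z\preceq Z\times Z\preceq Z$. Then $p(E,\overline X)+Z\preceq Z$, and $\Phi$ holds
again. By compactness, there is a finite $\Theta_0$ such that $\Phi$ holds in all
$\Theta_0$-models.

Let $e\in K_0$, and take a solution $\overline w$ as in Lemma~\ref{lem:poly}(a). In a
finite model the required injection exists by Lemma~\ref{lem:poly}(b), applied to $\Nat$,
and Lemma~\ref{lem:basic}(b). In any other $\Theta_0$-model, choose sets $E,\overline W$
of individuals with exactly $e,\overline w$ elements. Using $=^\iota$, every finite
relation on individuals belongs to the model. So these sets are inductive, and the model
contains a bijection between $f(E,\overline W)$ and $g(E,\overline W)$. Now $\Phi$ supplies
an injection. Fixing the coordinates from $E$ in all possible ways splits each summand
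$E^j\times A$ into $e^j$ copies of $A$, and gives the injection claimed.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
From $e\in\Nat$ one can compute types $\tau_e$ and $\sigma_e$ with the following properties.
\begin{enumerate}[(a)]
\item If $e\in K_0$, then a closed $\{\tau_e\}$-term denotes $=^{\sigma_e}$ in every
$\{\tau_e\}$-model.
\item If $e\in K_1$, then $\{\tau_e\}$ neither defines nor entails $\sigma_e$.
\end{enumerate}
The relations ``$\{\tau\}$ defines $\sigma$'' and ``$\{\tau\}$ entails $\sigma$'' are both
$\Sigma_1$-complete.
\end{theorem}
\begin{proof}
Write
\[ p(e,\overline X)+Z=A_1+\dots+A_m,\qquad q(e,\overline X)+Z=B_1+\dots+B_{m'}. \]
The summands come from a finite set $\mathcal A$ of products that does not depend on $e$.
Fix a finite set $\Gamma_0$ of types, closed under subtypes, that includes $\Theta_0$ and
contains $Z$, the $X_i$, and all $o^A$ and $o^{A\times B}$ with $A,B\in\mathcal A$.

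In finite models, the size of each type is bounded by an exponential tower of fixed height
over $|D_\iota|$, while iterated power types are full by Lemma~\ref{lem:basic}(b). We can
thus fix $Y:=\Pow^h\iota$ such that $|D_\gamma|\le|D_Y|$ for all $\gamma\in\Gamma_0$ in all
finite models. Define
\[ \alpha_e:=o^{\,o^{A_1}\times\dots\times o^{A_m}\times Y},\qquad
   \beta_e:=o^{\,o^{B_1}\times\dots\times o^{B_{m'}}\times Y},\qquad
   \sigma_e:=o\alpha_e. \]
Let $\tau_e$ have result type $o$, and let its argument types be $\beta_e$ and the members
of $\Gamma_0$.
\begin{enumerate}[(a)]
\item By Lemma~\ref{lem:basic}(a), closed $\{\tau_e\}$-terms express the quantifiers over
$\beta_e$ and over the members of $\Gamma_0$. In particular, every $\{\tau_e\}$-model is a
$\Theta_0$-model. Let $J=(J_{ij})$ be a matrix of relations $J_{ij}\subseteq A_i\times B_j$.
For sets $S_i\subseteq A_i$, the image $J[\overline S]$ has the components
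$\lambda\overline v.\,\bigvee_i\exists\overline u.\,(S_i\,\overline u\land
J_{ij}\,\overline u\,\overline v)$. The preimage $J^{-1}[\overline{S'}]$ is expressed in the
same way. Consider
\[ \lambda P_{o\alpha_e}.\;\forall J.\;\forall G_{\beta_e}.\;
   P\,\big(\lambda\overline S.\,\lambda y.\;G\;J[\overline S]\;y\big), \]
where $\forall J$ quantifies over all entries. This is a closed $\{\tau_e\}$-term.

By Lemma~\ref{lem:inj}, some $J$ in the model is an injection, and then
$J^{-1}[J[\overline S]]=\overline S$. Given $F\in D_{\alpha_e}$, take this $J$ and
$G:=\lambda\overline{S'}.\,\lambda y.\,F\;J^{-1}[\overline{S'}]\;y$. The argument of $P$ is
then $F$. So the displayed term denotes $\Pi^{\alpha_e}$, which expresses $=^{\sigma_e}$.

\item Let $\M^n$ be a model from Lemma~\ref{lem:poly}(c) with $y_0\ge n$. By
Lemma~\ref{lem:basic}(b), in this model
\[ \log_2|D_{\alpha_e}|=2^{\,p(e,\overline y)+|D_Z|}\,|D_Y|,\qquad
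   \log_2|D_{\beta_e}|=2^{\,q(e,\overline y)+|D_Z|}\,|D_Y|. \]
Hence $|D_{\alpha_e}|\ge|D_{\beta_e}|^{2^n}$. Let $\Gamma$ be the closure of
$\Gamma_0\cup\{\beta_e\}$ under subtypes. Each member of $\Gamma$ is in $\Gamma_0$, is a
subtype of $Y$, or arises from $\beta_e$ by dropping arguments. So none has a larger domain
than $\beta_e$. Both $\alpha_e$ and $\tau_e$ are shallow, and Lemma~\ref{lem:gap} applies.
The claim follows because $=^{\sigma_e}$ expresses $\Pi^{\alpha_e}$ and the $\M^n$ are
Henkin models.
\end{enumerate}
Both relations are computably enumerable, by the completeness of first-order logic. For
each, the set of $e$ such that $(\tau_e,\sigma_e)$ is in the relation contains $K_0$ and is
disjoint from $K_1$. A computably enumerable set that separates an effectively inseparable
pair is creative, and hence $\Sigma_1$-complete.
\end{proof}

\section{Equalities in models with choice}\label{sec:choice}

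In a model with choice, $P(\ch\,P)$ expresses $\exists X_\iota.\,P\,X$. The conditional on
individuals is
\[ \text{if $P$ then $X$ else $Y$}\;:=\;
   \ch\big(\lambda W.\,(P\land W=^\iota X)\lor(\neg P\land W=^\iota Y)\big). \]
At $o$ the conditional is given by connectives, and at function types it is defined pointwise.

Write $A\ret B$ if there are maps $c:D_A\to D_B$ and $d:D_B\to D_A$ with
$d\circ c=\mathrm{id}$, in the following uniform sense. They are given by fixed terms in
$\neg,\lor,=^\iota,\ch$ and finitely many individual variables $a_1,\dots,a_r$. The equation
must hold in every model with choice, for all pairwise distinct values of these variables.
Write $A\cong B$ if the maps can be taken to be mutually inverse.

The relation $\ret$ is transitive. It is preserved by products and by both arguments of
exponentiation, and $A\ret A\times B$ holds. Besides the usual isomorphisms for products and
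currying, the conditional gives $B^{o\times A}\cong B^A\times B^A$.

\begin{definition}[Primes and ranks]
A \emph{monomial} is a finite multiset of primes, read as a product. A \emph{prime} is a type
$\iota^m$, where $m$ is a monomial, or $o^m$, where $m$ is a nonempty monomial. Ordinals $[m]$
and ranks $\rho(\pi)$ are defined simultaneously by
\begin{gather*}
[\pi_1\times\dots\times\pi_k]:=\omega^{\rho(\pi_1)}+\dots+\omega^{\rho(\pi_k)}
\quad\text{if }\rho(\pi_1)\ge\dots\ge\rho(\pi_k),\\
1+\rho(o^m)=2\cdot[m],\qquad 1+\rho(\iota^m)=2\cdot[m]+1 .
\end{gather*}
\end{definition}

The arithmetic is that of ordinals, so $2\cdot\omega=\omega$. The empty monomial yields the
prime $\iota$, of rank $0$. If $A\cong o^c\times m$ with $c\in\Nat$, then
$b^A\cong(b^m)^{2^c}$. Applying this rule recursively computes a \emph{normal form}
$o^c\times m$ for every product $A$. The \emph{rank} $\rho(A)$ is the largest rank of a prime
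in $m$, or $0$ if $m$ is empty. The \emph{level} of a type, and of equality at that type, is
\[ \lev(b^A):=\rho(A). \]

\begin{lemma}[Properties of ranks]\label{lem:rank}\mbox{}
\begin{enumerate}[(a)]
\item For a prime $b^m$ we have $[m]\le\rho(b^m)$, and $\rho(\pi)<[m]$ for all $\pi$ in $m$.
\item $\rho$ is a bijection from the primes to the ordinals below $\varepsilon_0$.
\item Every subtype of a type $\gamma$ has rank at most $\rho(\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All ordinals in the definition are below $\varepsilon_0$, since $\varepsilon_0$ is closed under
the operations used.
\begin{enumerate}[(a)]
\item If $1+\eta=2\cdot\zeta+i$ with $i<2$, then $\zeta\le\eta$. Moreover, $\eta<\omega^\eta$
for all $\eta<\varepsilon_0$.
\item Use induction on $\eta<\varepsilon_0$. There are unique $\zeta$ and $i<2$ with
$1+\eta=2\cdot\zeta+i$, and $\zeta>0$ if $i=0$. The exponents in the Cantor normal form of
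$\zeta$ are below $\eta$, so each is the rank of exactly one prime. This determines $m$, and $i$
determines $b$.
\item Let $\gamma=\nu\tau$, and let $m$ be the monomial in the normal form of its argument
product. Then $m$ includes the monomial of $\tau$ and that of the argument product of $\nu$.
If $m$ is empty, all three ranks are $0$. Otherwise use (a) for $\tau$ and monotonicity of
$[\cdot]$ for $\nu$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Retractions]\label{lem:ret}\mbox{}
\begin{enumerate}[(a)]
\item $o^k\ret\iota$ and $\iota^k\ret o\iota$ for all $k\in\Nat$.
\item If $\pi'$ is prime and $\rho(A)<\rho(\pi')$, then $A\ret\pi'$.
\item If $\rho(A)\le\rho(B)$, then $A\ret(\iota\times B)^k$ for some $k$.
\end{enumerate}
\end{lemma}
\begin{proof}\mbox{}
\begin{enumerate}[(a)]
\item The first claim uses $2^k$ distinct individuals and conditionals. For the second, let
$x_1,\dots,x_k$ be given. Put $S:=\{x_1,\dots,x_k\}$ and
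$z_j:=\ch(S\setminus\{z_1,\dots,z_{j-1}\})$ for $j\le k$. Every $x_i$ is among the $z_j$. So
the tuple can be recovered from $S$ and the truth values $t_{ij}$ of the equations $x_i=z_j$.

Divide $k^2(2k+1)$ of the individuals $a_1,a_2,\dots$ into blocks $L_{ij}$ of size $2k+1$.
Encode the tuple as the symmetric difference of $S$ and the union of those $L_{ij}$ for which
$t_{ij}$ is true. Since $|S|\le k$, the value $t_{ij}$ is true iff the code contains more than
$k$ elements of $L_{ij}$. This recovers the $t_{ij}$, then $S$, and then the tuple. All these
steps are given by terms.

\item Use induction on the rank of $\pi'=b'^{\,m'}$. Let $\pi=b^m$ be the prime of rank
$\rho(A)$. By (a) and the induction hypothesis, each factor in the normal form of $A$ is a
retract of $\pi$. So $A\ret\pi^k\cong(b^k)^m$ for some $k$. If $[m]=[m']$, then $m=m'$, $b=o$
and $b'=\iota$, and (a) concludes the proof.

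Otherwise $[\iota\times m]=[m]+1\le[m']$. Cancel the primes common to $\iota\times m$ and
$m'$. If anything remains of $\iota\times m$, its rank is below that of some remaining prime of
$m'$. The induction hypothesis applies to that prime by Lemma~\ref{lem:rank}(a). Hence
$\iota\times m\ret m'$ in either case, and
\[ (b^k)^m\;\ret\;(\iota^k)^m\;\ret\;(o\iota)^m\;\cong\;o^{\iota\times m}\;\ret\;o^{m'}
   \;\ret\;\pi' . \]

\item The prime of rank $\rho(B)$ is a factor of the normal form of $\iota\times B$. By (a) and
(b), every factor of the normal form of $A$ is a retract of it.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Classification with choice]\label{thm:class}
For every set $\Theta$ of types and every type $\sigma$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\lev(\sigma)\le\lev(\tau)$ for some $\tau\in\Theta\cup\{\iota\}$.
\item A closed term over $\Sigma_\Theta\cup\{\ch\}$ denotes $=^\sigma$ in every $\Theta$-model
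with choice.
\item A closed term over $\Sigma_\Theta\cup\{\ch\}$ denotes $=^\sigma$ in every finite standard
model with choice.
\item Every $\Theta$-model with choice contains $=^\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with an observation.
\begin{quote}
$(*)$\quad If $\rho(A)\le\lev(\tau)$, then for some $r$ a closed term over
$\Sigma_{\{\tau\}}\cup\{\ch\}$ expresses quantification over $A$ in all $\{\tau\}$-models with
choice that have at least $r$ individuals.
\end{quote}
Let $\tau=b^B$. Given distinct individuals $a_1,a_2$, the constant $=^\tau$ expresses
quantification over $B$. For $b=o$ this is Lemma~\ref{lem:basic}(a). For $b=\iota$, compare
$\lambda\overline Y.\,(\text{if $P\,\overline Y$ then $a_1$ else $a_2$})$ with
$\lambda\overline Y.\,a_1$. Lemma~\ref{lem:ret}(c) gives a surjection $d$ from
$(\iota\times B)^k$ onto $A$, so $\forall\overline Y.\,P(d\,\overline Y)$ expresses
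quantification over $A$. Finally, quantify over all pairwise distinct $a_1,\dots,a_r$. This
proves $(*)$.

Assume (a). By $(*)$ and Lemma~\ref{lem:basic}(a), one term works for all models with at least
$r$ individuals. Suppose there are exactly $j<r$ individuals $a_1,\dots,a_j$. By induction on
types, the model is standard, and each element is denoted by a fixed term in $a_1,\dots,a_j$.
Indeed, equalities are finite conjunctions over such terms, and functions are finite tables of
conditionals. Quantifying over distinct $a_1,\dots,a_j$ gives a closed term for $=^\sigma$ in
these models. First-order sentences distinguish the finitely many cases, so (b) holds. Clearly
(b) implies (c) and (d).

Suppose that (a) fails. Then $\xi:=\lev(\sigma)>0$. Let $\pi$ be the prime of rank $\xi$, and
let $\Gamma:=\{\gamma\mid\rho(\gamma)<\xi\}$. By Lemma~\ref{lem:rank}, $\Gamma$ is closed under
subtypes and $\pi$ is shallow. The members of $\Theta$ are shallow by assumption. For
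$\gamma\in\Gamma$ and $k\in\Nat$, Lemma~\ref{lem:ret}(b) gives $o\times\gamma^k\ret\pi$. Hence
$|D_\gamma|^k<|D_\pi|$ in all sufficiently large finite standard models. Equip these models
with choice functions and apply Lemma~\ref{lem:gap} with $\alpha:=\pi$. By $(*)$, $=^\sigma$
expresses $\Pi^\pi$ whenever there are enough individuals. So both (c) and (d) fail.
\end{proof}

\begin{corollary}[Order type]
Over models with choice, definability between equalities is decidable. Modulo mutual
definability, the equalities are well-ordered, with order type $\varepsilon_0$.
\end{corollary}
\begin{proof}
Levels can be computed and compared in Cantor normal form. Every ordinal below $\varepsilon_0$
is a level, because $\lev(o\pi)=\rho(\pi)$ for each prime $\pi$.
\end{proof}

\paragraph{Summary of small ranks.}
The table lists some types $\alpha$, their sizes in the standard model with $n$ individuals,
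and the level of $=^{o\alpha}$, which is interdefinable with the quantifier over $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l||c|c|c|c|c|c|c|c|c}
$\alpha$ & $\iota$ & $o\iota$ & $\iota\iota$ & $o\iota\iota$ & $\iota\iota\iota$ &
$o(o\iota)$ & $\iota(o\iota)$ & $o(\iota\iota)$ & $o(o(o\iota))$\\ \hline
size & $n$ & $2^n$ & $n^n$ & $2^{n^2}$ & $n^{n^2}$ & $2^{2^n}$ & $n^{2^n}$ & $2^{n^n}$ &
$2^{2^{2^n}}$\\
level & $0$ & $1$ & $2$ & $3$ & $4$ & $\omega$ & $\omega+1$ & $\omega^2$ & $\omega^\omega$
\end{tabular}
\end{center}

\section{Equalities required by the pigeonhole principle}\label{sec:php}

A \emph{double well-order} in a model is a linear order that belongs to the model, and in which
every nonempty set of the model has a least and a greatest element. For a prime $\pi$, let
$\PHP_\pi$ be the following statement about parameters $<_{o\iota\iota}$ and $f_{\pi\pi}$:
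\begin{quote}
If $<$ is a double well-order of the individuals and $f$ is injective, then $f$ is surjective.
\end{quote}
Reading its quantifiers and equations in the metalanguage, we can evaluate it in any model. It
\emph{holds} in a model if it is true for all values of the parameters. Its quantifiers range
over $\iota$, $o\iota$ and $\pi$. So, if $\rho(\pi)=\xi\ge1$, it can also be written as a term
whose equalities all have level at most $\xi$.

We use the following strengthening of Ajtai's theorem~\cite{ajtai}, proved in~\cite{pbi,kpw}.
Fix a Frege system and a depth bound. There is $\delta>0$ such that, for all large $h$, every
refutation within that depth of the clauses describing a bijection from $h+1$ pigeons to $h$
holes has size at least $2^{h^\delta}$.\footnote{For $\pi=o\iota$, the lower bound below is a
type-theoretic form of the resulting independence of the pigeonhole principle from relativised
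bounded arithmetic.}

\begin{theorem}[Exact level of the pigeonhole principle]\label{thm:php}
Let $\pi$ be the prime of rank $\xi\ge1$. Then $\PHP_\pi$ holds in all $\Theta$-models with
choice iff $\lev(\tau)\ge\omega^\xi$ for some $\tau\in\Theta$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} We have $\rho(o\pi)=\omega^\xi$. By Theorem~\ref{thm:class}, all subtypes of
$o\pi$ are exhaustible and have equality. Thus all sets defined below belong to the model.
Assume that $<$ is a double well-order.

First we construct a double well-order on each subtype of $\pi$. The base types are clear. Order
$D_{\nu\tau}$ lexicographically, comparing two functions at the least argument where they
differ. Let $S\subseteq D_{\nu\tau}$ be a nonempty set. Call $x\in D_\tau$ \emph{good} if there
is a least one among the restrictions of members of $S$ to $\{x'\mid x'\le x\}$. Suppose that
$x$ is the least element that is not good. Either $x$ is least in $D_\tau$, or it has a
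predecessor, which is good. So some members of $S$ have the least restriction to
$\{x'\mid x'<x\}$. One of these with least value at $x$ shows that $x$ is good, a contradiction.
Hence the greatest element of $D_\tau$ is good, and $S$ has a least element. Reversing the order
on $D_\nu$ gives a greatest element.

Now suppose that $f$ is injective and omits $c\in D_\pi$. Let $O_x$ be the intersection of all
$f$-closed sets that contain $x$; here the quantifier over $o\pi$ is used. The set $f[O_y]$ is
$f$-closed and contains $fy$, so $O_{fy}\subseteq f[O_y]$. It follows that $c\notin O_{fc}$. By
injectivity it also follows that $y\notin O_{fy}$ implies $fy\notin O_{ffy}$. Therefore
$y\notin O_{fy}$ for all $y\in O_c$. Choose $x\in O_c$ such that $y:=\min O_x$ is as large as
possible. Then $fy\in O_c$ and $O_{fy}\subseteq O_x\setminus\{y\}$. So $\min O_{fy}>y$, a
contradiction.

\emph{Necessity.} Suppose that all levels in $\Theta$ are below $\omega^\xi$. Let
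$\Gamma:=\{\gamma\mid\rho(\gamma)<\omega^\xi\}$. It is closed under subtypes and contains $o\iota$
and $\pi$, and all members of $\Theta$ are shallow. In the standard model with $n$ individuals,
put $h:=|D_\pi|-1$. We claim that
\begin{equation}\label{eq:size}
|D_\gamma|\le2^{h^{o(1)}}\qquad\text{as $n\to\infty$, for each $\gamma\in\Gamma$.}
\end{equation}
Indeed, $\gamma\cong(b^m)^k$ for some $k$ and some $m$ with $[m]<\omega^\xi$, by
Lemma~\ref{lem:rank}(a). Thus $\rho(\iota\times m)<\xi$. By Lemma~\ref{lem:ret}(b), every finite
power of $\iota\times m$ is a retract of $\pi$. So
$\log_2|D_\gamma|\le k\,|D_{\iota\times m}|\le h^{o(1)}$.

Consider the first-order language with sorts $\Gamma$ and with symbols for application, the
truth values, $\ch$, $<$, an element $c$ of sort $\pi$, and a binary relation $R$ on $\pi$. Let
$\mathcal S_n$ be the structure for the symbols other than $R$ that is given by the standard
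model with $n$ individuals, with any choice function, linear order and $c$. Take the following
axioms.
\begin{enumerate}[label=(A\arabic*)]
\item All sentences without $R$ that are true in every $\mathcal S_n$.
\item For $\nu\tau\in\Gamma$ and every formula $\theta$, the universal closure of
$\forall x_\tau\exists y_\nu\,\theta(x,y)\to\exists F_{\nu\tau}\forall x_\tau\,\theta(x,F\,x)$,
where $F$ is new.
\item $R$ is the graph of an injective function that omits $c$.
\end{enumerate}
Suppose that these axioms have a refutation. It uses finitely many sorts; let $\kappa\ge2$ be the
maximum of $2$ and their sizes in $\mathcal S_n$. Apply the Paris--Wilkie translation~\cite{pw}.
Quantifiers become conjunctions and disjunctions over $\mathcal S_n$, atoms $R(x,y)$ become
propositional variables, and all other atoms become their truth values. Since the refutation is
fixed, this gives a Frege refutation of the translated axioms, of bounded depth and size
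$\kappa^{O(1)}$.

The translated axioms have derivations within the same bounds. Those from (A1) are true formulas
without variables. Those from (A2) are conjunctions of distributive laws
\[ \bigwedge_x\bigvee_y\theta_{x,y}\;\to\;\bigvee_F\bigwedge_x\theta_{x,F(x)}, \]
where $F$ ranges over all functions from $D_\tau$ to $D_\nu$. There are at most $\kappa$ such
functions. So the law is proved by multiplying out one conjunct at a time, with at most $\kappa$
disjuncts at each stage. Finally, once every $R(x,c)$ is replaced by falsity, the translation of
(A3) follows directly from the pigeonhole clauses. By~\eqref{eq:size}, these clauses would have
bounded-depth refutations of size $2^{h^{o(1)}}$, contrary to the cited lower bound.

Hence the axioms have a first-order model. By (A1) it is extensional and has two truth values.
Its maps that are definable with parameters form a $\Gamma$-system, where (S2) follows from (A2).
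Let $\N$ be the $\Theta$-model given by Lemma~\ref{lem:ext}. The types $\iota(o\iota)$,
$o\iota\iota$ and $\pi\pi$ are shallow. So $\N$ contains $\ch$, the order $<$, and the function
with graph $R$. The domains at $\iota$, $o\iota$ and $\pi$ are unchanged. By (A1), $\N$ is
therefore a model with choice in which $<$ is a double well-order. By (A3), $\PHP_\pi$ fails in it.
\end{proof}

\section{Use Case: Transferring Hintikka Sets}\label{sec:use}

Brown's extensional Hintikka sets~\cite[Def.~5.5.4]{brown}, reproduced in~\cite{sb}, consist of
\emph{external} sentences. These may use metalevel quantifiers and equations at all types. The
signature restricts the logical constants inside terms, and hence inside instantiations. In this
section, signatures also contain countably many parameters.

We use Brown's model existence theorem in the form in which it is applied in~\cite{sb}. As
$\neg\in\Sigma_\Theta$, every extensional Hintikka set over $\Sigma_\Theta$ is true in a
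$\Theta$-model, under some interpretation of the
parameters~\cite[Theorems 5.7.17, 3.3.7 and 3.5.6]{brown}.

Say that such a set \emph{transfers to $\sigma$} if it is contained in an extensional Hintikka set
over $\Sigma_{\Theta\cup\{\sigma\}}$, possibly with further parameters. Say that it \emph{asserts
choice} if it contains the external sentence
$\forall P_{o\iota}\,\forall X_\iota\,(\neg P\,X\lor P(\ch\,P))$ for some parameter $\ch$.

\begin{theorem}[Transfer of Hintikka sets]\mbox{}
\begin{enumerate}[(a)]
\item Given $\tau$ and $\sigma$, it is undecidable whether all extensional Hintikka sets over
$\Sigma_{\{\tau\}}$ transfer to $\sigma$.
\item The extensional Hintikka sets over $\Sigma_\Theta$ that assert choice all transfer to $\sigma$
iff $\lev(\sigma)\le\lev(\tau)$ for some $\tau\in\Theta\cup\{\iota\}$.
\item The sets in (b) all have Henkin models iff the levels of the members of $\Theta$ are unbounded
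in $\varepsilon_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a $\Theta$-model, pass to a countable elementary submodel and name all its elements by
parameters. The true external sentences then form an extensional Hintikka set over
$\Sigma_\Theta$. Indeed, each Hintikka property either follows from the truth conditions and
extensionality, or asks for a parameter naming a witness. We call this set the theory of the model.

Suppose that $\Theta$ entails $\sigma$. Every Hintikka set over $\Sigma_\Theta$ then has a
$(\Theta\cup\{\sigma\})$-model, and it is contained in the theory of that model over the larger
signature. Conversely, the theory of a $\Theta$-model without $=^\sigma$ contains an external
sentence saying that no object of type $o\sigma\sigma$ is the identity relation. This theory has no
$\{\sigma\}$-model, so by model existence it does not transfer to $\sigma$.

Thus all Hintikka sets over $\Sigma_\Theta$ transfer to $\sigma$ iff $\Theta$ entails $\sigma$, and
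(a) follows from Theorem~\ref{thm:undec}. The same argument for models with choice, together with
Theorem~\ref{thm:class}, gives (b). If the levels are unbounded, then every $\Theta$-model with
choice is a Henkin model. Otherwise some such model lacks an equality, and its theory has no Henkin
model. This gives (c).
\end{proof}

We have not settled the intermediate case of descriptions without choice, as in Andrews's system
$\mathcal Q_0$. Descriptions exclude the nonstandard finite models of Lemma~\ref{lem:part}, while our
proof of Lemma~\ref{lem:ret}(a) uses choice.

\begin{thebibliography}{99}
\small
\bibitem{ajtai} M.~Ajtai. The complexity of the pigeonhole principle. \emph{Combinatorica}, 14:417--433, 1994.
\bibitem{andrewsdesc} P.~B.~Andrews. General models, descriptions, and choice in type theory. \emph{J. Symbolic Logic}, 37:385--394, 1972.
\bibitem{andrewsext} P.~B.~Andrews. General models and extensionality. \emph{J. Symbolic Logic}, 37:395--397, 1972.
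\bibitem{andrewsbook} P.~B.~Andrews. \emph{An Introduction to Mathematical Logic and Type Theory: To Truth Through Proof}. Kluwer, 2nd edition, 2002.
\bibitem{brown} C.~E.~Brown. \emph{Automated Reasoning in Higher-Order Logic: Set Comprehension and Extensionality in Church's Type Theory}. College Publications, 2007. Based on the PhD thesis \emph{Set Comprehension in Church's Type Theory}, Carnegie Mellon University, 2004. Numbering as cited in~\cite{sb}.
\bibitem{church} A.~Church. A formulation of the simple theory of types. \emph{J. Symbolic Logic}, 5:56--68, 1940.
\bibitem{escardo} M.~Escard\'o. Exhaustible sets in higher-type computation. \emph{Logical Methods in Computer Science}, 4(3), 2008.
\bibitem{gd} H.~Gaifman and C.~Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In \emph{Logic and Algorithmic}, Monographies de L'Enseignement Math\'ematique 30, pages 187--206, 1982.
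\bibitem{henkin} L.~Henkin. A theory of propositional types. \emph{Fundamenta Mathematicae}, 52:323--344, 1963.
\bibitem{qbs} C.~Heunen, O.~Kammar, S.~Staton, and H.~Yang. A convenient category for higher-order probability theory. In \emph{LICS}, 2017.
\bibitem{jerabek} E.~Je\v{r}\'abek. Division by zero. arXiv:1604.07309, 2016.
\bibitem{jt} A.~Jung and J.~Tiuryn. A new characterization of lambda definability. In \emph{TLCA}, LNCS 664, pages 245--257, 1993.
\bibitem{kpw} J.~Kraj\'{\i}\v{c}ek, P.~Pudl\'ak, and A.~Woods. An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. \emph{Random Structures \& Algorithms}, 7:15--39, 1995.
\bibitem{levitz} H.~Levitz. An ordered set of arithmetic functions representing the least $\varepsilon$-number. \emph{Z. Math. Logik Grundlagen Math.}, 21:115--120, 1975.
\bibitem{longley} J.~Longley. The encodability hierarchy for PCF types. arXiv:1806.00344, 2018.
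\bibitem{pw} J.~Paris and A.~Wilkie. Counting problems in bounded arithmetic. In \emph{Methods in Mathematical Logic}, LNM 1130, pages 317--340, 1985.
\bibitem{pbi} T.~Pitassi, P.~Beame, and R.~Impagliazzo. Exponential lower bounds for the pigeonhole principle. \emph{Computational Complexity}, 3:97--140, 1993.
\bibitem{steen} A.~Steen. \emph{Extensional Paramodulation for Higher-Order Logic and its Effective Implementation Leo-III}. PhD thesis, Freie Universit\"at Berlin, 2018.
\bibitem{leo} A.~Steen and C.~Benzm\"uller. Extensional higher-order paramodulation in Leo-III. \emph{J. Automated Reasoning}, 65:775--807, 2021.
\bibitem{sb} A.~Steen and C.~Benzm\"uller. On reductions of Hintikka sets for higher-order logic. arXiv preprint, 2020. Journal version: \emph{J. Applied Logics}, 12(7):1813--1834, 2025.
\bibitem{pm} A.~N.~Whitehead and B.~Russell. \emph{Principia Mathematica}, volume~II. Cambridge University Press, 1912.
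\end{thebibliography}

\end{document}
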